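\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsfonts,amssymb,amsthm,algorithm,algorithmic}

\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\AA{\mathcal{A}}
\def\CC{\mathcal{C}}
\def\EE{\mathcal{E}}
\def\FF{\mathcal{F}}
\def\RR{\mathcal{R}}
\def\UU{\mathcal{U}}
\def\NN{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{The Price of Safety in Contextual Linear Bandits\\ Is Multiplicative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conservative bandit algorithm must keep its cumulative reward above a fraction $1-\alpha$ of that of a baseline policy. In contextual linear bandits, this requirement is known to add only a horizon-independent term to the worst-case regret bound. We ask what it does to the regret that is achievable on a given sequence of contexts, and find that the cost is a factor that does not fade with the horizon. We determine this factor, up to logarithms, under Gaussian noise. {\bf 1)} For convex parameter sets in dimension $d$, safety can multiply the minimax regret by $d^2/\alpha$, and by no more. {\bf 2)} If the set also contains a parameter under which all actions are equally good, the factor is $1/\sqrt{\alpha}$ in every dimension. {\bf 3)} Without convexity, it can be exponential in $1/\alpha$, even when the unconstrained competitor is linear UCB. The upper bounds rest on a reduction that makes any algorithm safe by running it on simulated rewards whose noise variance is about $1/\alpha$ times larger.
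\end{abstract}

\section{Introduction}

An organization that already has a working policy will often accept a learning algorithm only if the algorithm never falls far behind that policy. Before imposing such a rule, it should know how much reward the rule will cost compared with learning freely from the same stream of customers.

Wu et al.~\cite{wu} studied this rule in multi-armed bandits, and Kazerouni et al.~\cite{kaz} brought it to contextual linear bandits. Their algorithm, CLUCB, follows linear UCB (LUCB) when this is certifiably safe, and follows the baseline otherwise. They showed that the baseline is needed in only $\widetilde O(d^2/(\alpha r_l(\alpha r_l+\Delta_l)))$ rounds, where $r_l$ and $\Delta_l$ are lower bounds on its reward and its suboptimality. The regret bound of CLUCB is therefore the $\widetilde O(d\sqrt T)$ bound of LUCB plus a constant. Later guarantees have the same additive form, with sharper safety tests~\cite{gar}, non-linear rewards~\cite{deb}, and preference feedback~\cite{duel}. Yang et al.~\cite{yang} gave a general reduction for stationary problems, together with a lower bound showing that an additive term of order $d^2/(\alpha r_l)$ is necessary for a fixed action set.

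These results compare worst-case bounds. With a fixed action set, a round given to the baseline only postpones learning, because the same experiment can be run later. With contexts, that experiment may never be offered again, and the information lost in finitely many rounds can affect every later decision. A worst-case comparison cannot detect this, since it never credits the unconstrained learner with a helpful sequence of contexts.

In this paper, we compare the best safe algorithm with the best unconstrained algorithm \emph{on the same sequence of contexts}. Section~\ref{sec:form} defines their minimax regrets, $\RR_\alpha$ and $\RR$. In Section~\ref{sec:lower}, we construct a sequence on which $\RR=O(\alpha\sqrt T/d)$ and $\RR_\alpha=\Omega(d\sqrt T)$. Thus $d^2/\alpha$, known so far as an additive term, can multiply the leading term. A second example shows that every safe algorithm, CLUCB included, can lose $e^{\Omega(1/\alpha)}$ more than LUCB. The bounds of~\cite{kaz} remain valid, but they cannot be strengthened to a comparison of actual regrets. In Section~\ref{sec:alg}, we show that safety never costs much more than an increase in the noise variance. In Section~\ref{sec:convex}, we bound the cost of such an increase, and obtain upper bounds that match the examples. For constant $r_l$, and up to logarithmic factors and an additive $\widetilde O(1/\alpha)$ in $\RR_\alpha$, the results are as follows.
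\begin{center}
\begin{tabular}{lccc}
\hline
Parameter set & Largest $\RR_\alpha/(\RR+1)$ & Lower bound & Upper bound\\
\hline
convex, with a tie point & $1/\sqrt\alpha$ & Theorem~\ref{thm:plane} & Theorem~\ref{thm:main}\\
convex & $d^2/\alpha$ & Theorem~\ref{thm:code} & Theorem~\ref{thm:main}\\
arbitrary & at least $e^{\Omega(1/\alpha)}$ & Theorem~\ref{thm:plane} & \\
\hline
\end{tabular}
\end{center}
We are not aware of earlier results on this ratio for time-varying action sets. The tools that we borrow are credited where they are used.

\section{Problem Formulation}
\label{sec:form}

We describe the bandit model first and then the two quantities that we compare. Throughout, $c$ and $C$ are positive absolute constants whose values may change from line to line.

\subsection{Linear Bandit on a Given Sequence}

We identify actions with their feature vectors. A \emph{problem} consists of a horizon $T\ge3$, finite action sets $\AA_1,\ldots,\AA_T\subset\R^d$, baseline actions $b_t\in\AA_t$, and a compact parameter set $\Theta\subset\R^d$. The agent knows the problem and may randomize. In round $t$ it plays $a_t\in\AA_t$ and observes $y_t=\ip{\theta}{a_t}+\xi_t$, where $\theta\in\Theta$ is unknown.

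\begin{assumption}
\label{as:noise}
The $\xi_t$ are independent $\NN(0,k)$ variables, and $k=1$ unless stated otherwise.
\end{assumption}

\begin{assumption}
\label{as:bound}
There is a known $r_l>0$ such that $\|\theta\|\le1$, $\|a\|\le1$, $\ip{\theta}{a}\in[0,1]$ and $\ip{\theta}{b_t}\ge r_l$ for all $\theta\in\Theta$, $t\le T$ and $a\in\AA_t$.
\end{assumption}

Let $h_t(\theta)=\max_{a\in\AA_t}\ip{\theta}{a}$, and let $g_t(\theta,a)=h_t(\theta)-\ip{\theta}{a}$ be the gap of $a$. The regret is $R_T=\sum_t g_t(\theta,a_t)$. Writing $\E^{(k)}_\theta$ for expectation at noise variance $k$, we define
\[
\RR^{(k)}=\inf_{A}\ \sup_{\theta\in\Theta}\ \E^{(k)}_\theta R_T(A),\qquad \RR=\RR^{(1)},
\]
where the infimum is over all algorithms.

Let $V_t=I+\sum_{s\le t}a_sa_s^\top$, $\widehat\theta_t=V_t^{-1}\sum_{s\le t}y_sa_s$ and $\|x\|_V^2=x^\top Vx$. Theorem~2 of~\cite{aps} implies that, for any algorithm and with probability at least $1-\delta'$,
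\begin{equation}
\label{eq:conf}
\|\widehat\theta_t-\theta\|_{V_t}\le1+\sqrt{k\big(d\log(1+t)+2\log(1/\delta')\big)}\qquad\text{for all }t\ge0.
\end{equation}
LUCB plays an action whose largest reward over this ellipsoid is maximal.

\subsection{The Price of Safety}

Fix $\alpha\in(0,1)$ and $\delta\in(0,1/8]$. The following constraint is that of~\cite{kaz}.

\begin{definition}[Safe Algorithm]
An algorithm is \emph{safe} if, for every $\theta\in\Theta$, with probability at least $1-\delta$,
\begin{equation}
\label{eq:safe}
\sum_{s\le t}\ip{\theta}{a_s}\ge(1-\alpha)\sum_{s\le t}\ip{\theta}{b_s}\qquad\text{for all }t\le T.
\end{equation}
We define $\RR_\alpha$ in the same way as $\RR$, with the infimum restricted to safe algorithms.
\end{definition}

\begin{definition}[Tie Point]
A parameter $\theta^\circ$ is a \emph{tie point} if $g_t(\theta^\circ,a)=0$ for all $t$ and all $a\in\AA_t$.
\end{definition}

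We use the abbreviations $\rho=\alpha r_l$, $L=\log(T/\delta)$ and $d_T=\min\{d,\log T\}$.

\paragraph{Remark 1.} The set $\Theta$ records what is known in advance, and both learners have the same knowledge. The assumptions of~\cite{kaz} with $\Delta_l=0$ describe a convex set, whether or not the baseline rewards are known, since known rewards only add linear equations. A tie point belongs to $\Theta$ when it is possible that the choice of action makes no difference. This is the case if the features include an intercept and $\Theta$ contains a parameter supported on that coordinate.

\section{Lower Bounds}
\label{sec:lower}

Both of our examples begin with a short phase of informative actions. A long phase follows in which the agent needs the information but can hardly acquire it.

Let $p=d-1$. For $w,x\in\R^p$ and $r\in\R$, write $\theta_w=(1,w)/\sqrt2$ and $[r,x]=\sqrt2\,(r,x)$. The action $[r,x]$ has mean reward $r+\ip{w}{x}$ under $\theta_w$, and has norm at most $1$ when $|r|,\|x\|\le1/2$. The baseline is always $b=[1/2,0]$, so that $r_l=1/2$. The convex set
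\[
\Theta_0=\{\theta_w:\|w\|\le1\}
\]
consists of exactly those points of the unit ball that give the baseline reward $1/2$. The examples thus belong to the setting of~\cite{kaz} in which the baseline reward is known.

We first bound the probability of identifying $w$ from adaptive observations. The proof uses the method of mixtures, as in~\cite{aps}. An identification bound of this kind also underlies the unconstrained lower bound of~\cite{ohlee}.

\begin{lemma}
\label{lem:id}
Let $\UU\subset\R^p$ be a finite set of unit vectors. Suppose that an algorithm plays the actions $[r_t,x_t]$, let $N=\sum_t\|x_t\|^2$, and let $\widehat u$ be any function of the trajectory. Then for every $\kappa>0$,
\[
\sum_{u\in\UU}\P_{\theta_u}\big(\widehat u=u,\ N\le\kappa^2\big)\le e^{\kappa}.
\]
\end{lemma}

\begin{proof}
Let $S=\sum_t(y_t-r_t)x_t$ and $M=\sum_tx_tx_t^\top$. The likelihood ratio of $w$ against $0$ is $f(w)=\exp(\ip{w}{S}-\frac12\|w\|_M^2)$. Its average over $w\sim\NN(0,I/\kappa)$ is
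\[
\bar f=\det(I+M/\kappa)^{-1/2}\exp\big(\tfrac12\|S\|^2_{(M+\kappa I)^{-1}}\big),
\]
which has mean $1$ when $w=0$. For a unit vector $u$, completing the square gives
\[
f(u)\le e^{\kappa/2}\exp\big(\tfrac12\|S\|^2_{(M+\kappa I)^{-1}}\big)\le e^{\kappa/2+N/(2\kappa)}\bar f,
\]
because $\det(I+M/\kappa)\le e^{N/\kappa}$. Hence $f(u)\le e^\kappa\bar f$ when $N\le\kappa^2$. Integrating over the disjoint events $\{\widehat u=u,\ N\le\kappa^2\}$ proves the claim.
\end{proof}

\subsection{An Example with Three Actions}

Let $d=2$, $\alpha\le1/4$ and $T\ge1/\alpha$. Let $n$ be the largest integer strictly below $1/(2\alpha)$, so that $1/(4\alpha)\le n\le T/2$. Define
\[
\AA_t=\big\{b,\ [\tfrac12,\varepsilon_t],\ [\tfrac12,-\varepsilon_t]\big\},\qquad
\varepsilon_t=\begin{cases}1/4,&t\le n,\\ \varepsilon=1/(4\sqrt T),&t>n.\end{cases}
\]

\begin{theorem}
\label{thm:plane}
On this sequence the following hold.
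\begin{enumerate}
\item If $\Theta$ contains $\theta_1$ and $\theta_{-1}$, then every safe algorithm has expected regret at least $\sqrt T/80$ at one of these two parameters.
\item If $\Theta=\Theta_0$, which is convex and has a tie point at $w=0$, then $\RR\le4\sqrt{\alpha T}+1/\alpha$. In particular, $\RR_\alpha\ge\RR/(400\sqrt\alpha)$ for every $T\ge\alpha^{-3}$.
\item If $T\le e^{c/\alpha}$, then LUCB with $\delta'=1/T$ has expected regret at most $1/\alpha$ at both $\theta_1$ and $\theta_{-1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Part 1.} Consider the event that the first non-baseline action is $[\frac12,\frac14]$, played in some round $t\le n$. Its probability does not depend on $w$. When $w=-1$, it causes a shortfall of $1/4>\alpha t/2$, which violates~\eqref{eq:safe}. Its probability is therefore at most $\delta$, and the same holds for $[\frac12,-\frac14]$. With probability at least $1-2\delta$, then, the first $n$ actions are all $b$, and $N\le T\varepsilon^2=1/16$.

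For $t>n$, apply Lemma~\ref{lem:id} with $\UU=\{\pm1\}$, $\kappa=1/4$ and $\widehat u=\operatorname{sign}(x_t)$. Averaged over $w=\pm1$, the probability that $a_t$ is optimal is at most $2\delta+e^{1/4}/2<0.9$. Every other action has gap at least $\varepsilon$, so the average regret is at least $0.1\,\varepsilon T/2=\sqrt T/80$.

\emph{Part 2.} Play $[\frac12,\frac14]$ for $n$ rounds to obtain an estimate $\widehat w\sim\NN(w,16/n)$, and then follow the sign of $\widehat w$. A later round costs $2\varepsilon|w|$ if this sign is wrong, and in that case $|w|\le|\widehat w-w|$. The expected regret is thus at most $n+8\varepsilon T/\sqrt n\le1/\alpha+4\sqrt{\alpha T}$.

\emph{Part 3.} The LUCB index is strictly convex along any line that misses the origin, so LUCB never plays the midpoint $b$. After $2n$ rounds, some action $a$ of the first phase and some action $a'$ of the second have each been played at least $n/2$ times. Since $|\det(a,a')|\ge1/4-\varepsilon\ge1/8$, the matrix $aa^\top+a'a'^\top$ has determinant at least $1/64$ and trace at most $2$. Hence $V_t\succeq(n/256)I$ for $t\ge2n$.

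The ellipsoid~\eqref{eq:conf} then has Euclidean diameter at most $C\sqrt{\log(T)/n}$, which is below $1/\sqrt2$ when $c$ is small. If it contains $\theta_w$, the second coordinate of each of its points has the sign of $w$, and LUCB plays optimally. All gaps are at most $1/2$, so the expected regret is at most $n+1/2\le1/\alpha$.
\end{proof}

\paragraph{Remark 2.} Take $\alpha$ small and $T=\lfloor e^{c/\alpha}\rfloor$. By Parts 1 and 3, the regret of CLUCB exceeds that of LUCB by $e^{\Omega(1/\alpha)}$, although the bound of~\cite{kaz} on its number of conservative rounds is polynomial in $1/\alpha$. There is no contradiction, because deleting rounds can increase the regret of LUCB while it decreases the regret \emph{bound}. The same choice with $\Theta=\{\theta_1,\theta_{-1}\}$ shows that no inequality $\RR_\alpha\le\mathrm{poly}(d,1/\rho,L)\,(\RR+1)$ holds for arbitrary parameter sets.

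\subsection{An Example in High Dimension}

We now enlarge the factor while keeping $\Theta$ convex. The later rewards will depend on $w$ mainly through one of exponentially many directions. An unconstrained agent can find this direction with about $d^2$ observations and then concentrate on it. A safe agent cannot afford to find it.

\begin{theorem}
\label{thm:code}
For every $d\ge2$, $\alpha\le c$ and $T\ge d^6/\alpha^4$, there is a problem with $\Theta=\Theta_0$ and $r_l=1/2$ such that
\[
\RR_\alpha\ge c\,d\sqrt T\qquad\text{and}\qquad\RR\le C\,\frac{\alpha}{d^2}\cdot d\sqrt T .
\]
\end{theorem}

\begin{proof}
\emph{Construction.} Let $\UU$ be a maximal set of unit vectors in $\R^p$ whose pairwise inner products are at most $1/8$. The caps $\{v:\ip{v}{u}>1/8\}$, $u\in\UU$, cover the sphere, and each has normalized measure at most $e^{-p/128}$~\cite[Lemma 2.2]{ball}. Thus $|\UU|\ge\max\{2,e^{p/128}\}$. Let $\kappa=p/256$ and $\varepsilon=\kappa/\sqrt T\le1$, and let $n$ be the largest multiple of $2p$ not exceeding $\kappa^2/\alpha$. For small $c$, we have $\kappa^2/(2\alpha)\le n\le T/2$.

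For $t\le n$, the actions are $b$ and the \emph{probes} $[\frac18,\frac z8]$, where $z$ is an element of $\UU$ or a coordinate vector. Probes have mean rewards in $[0,1/4]$. For $t>n$, the actions are
\[
a(u,s)=\big[\tfrac12-\varepsilon(\tfrac74s+s^2),\ 2\varepsilon su\big],\qquad u\in\UU,\quad s\in\big\{0,\tfrac1{8n},\tfrac2{8n},\ldots,\tfrac18\big\}.
\]
Note that $a(u,0)=b$. With $\nu_u=\ip{w}{u}-7/8$, the mean reward of $a(u,s)$ is $\frac12+\varepsilon(2s\nu_u-s^2)$. This is within $\varepsilon/2$ of $1/2$, so Assumption~\ref{as:bound} holds.

\emph{Safe algorithms.} Each probe earns at least $1/4$ less than $b$. If~\eqref{eq:safe} holds in round $n$, there are at most $2\alpha n\le2\kappa^2$ probes, and so $N\le2\kappa^2/64+T\varepsilon^2/16\le\kappa^2$. Draw $w$ uniformly from $\UU$, and fix $t>n$. By Lemma~\ref{lem:id}, the probability that $a_t=a(w,s)$ for some $s>0$ is at most
\[
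\delta+e^\kappa/|\UU|\le\tfrac18+|\UU|^{-1/2}<\tfrac56 .
\]
Every other action earns at most $1/2$, whereas $a(w,\frac18)$ earns $\frac12+\frac{\varepsilon}{64}$. Hence $\RR_\alpha\ge\frac16\cdot\frac T2\cdot\frac\varepsilon{64}\ge cd\sqrt T$.

\emph{An unconstrained algorithm.} Probe each coordinate $n/(2p)$ times, which gives an estimate $\widehat w\sim\NN(w,\frac{128p}{n}I)$. Let $\widehat u\in\UU$ maximize $\ip{\widehat w}{u}$. Probe $\widehat u$ for the other $n/2$ rounds, which gives $\widehat\nu\sim\NN(\nu,128/n)$, where $\nu=\nu_{\widehat u}$. Afterwards play $a(\widehat u,\widehat s)$, where $\widehat s$ is the largest grid point not exceeding $\max\{\widehat\nu,0\}$.

Let $G$ be the event $\|\widehat w-w\|\le1/8$. Since $\E e^{\chi^2_p/4}=2^{p/2}$, we have $\P(G^c)\le2^{p/2}e^{-n/(2^{15}p)}$. For small $\alpha$, we have $n\ge2^{16}p^2$, and so $\P(G^c)\le e^{-\sqrt n/2^{16}}\le C/n$.

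Distinct $u,u'\in\UU$ satisfy $\|u+u'\|\le3/2$. Thus, if $\nu_u>0$, then $\ip{w}{u'}<5/8$ for all $u'\ne u$, and $\widehat u=u$ on $G$. It follows that, on $G$, no action of the second phase earns more than $\frac12+\varepsilon\max\{\nu,0\}^2$. If $\nu>0$, the gap of $a(\widehat u,\widehat s)$ is at most $\varepsilon(\widehat s-\nu)^2\le\varepsilon(|\widehat\nu-\nu|+1/n)^2$. If $\nu\le0$, the gap is $\varepsilon(\widehat s^2-2\widehat s\nu)\le\varepsilon(\widehat\nu-\nu)^2$. Off $G$, the gap is at most $\varepsilon$. For every $\|w\|\le1$, the expected regret is therefore at most
\[
n+C\varepsilon T/n\le C\big(d^2/\alpha+\alpha\sqrt T/d\big)\le C\alpha\sqrt T/d .\qedhere
\]
\end{proof}

The proof uses~\eqref{eq:safe} in round $n$ only. The theorem therefore also holds when the constraint is checked every $n$ rounds, as in the checkpoint model of~\cite{gar}.

\section{A Conservative Version of Any Algorithm}
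\label{sec:alg}

The examples show that a learning algorithm should not simply be paused during conservative rounds. Algorithm~\ref{alg} runs a given algorithm $A$ in every round, and answers each of its proposals with a simulated reward of variance
\[
k=48\,d_T/\rho .
\]
It has two components. A \emph{reservoir} $(M,W)$ produces the simulated rewards, and occasionally asks for a real observation. In all other rounds, a \emph{gate} chooses between the proposal of $A$ and the baseline. Neither component needs to know $\Theta$, the future action sets, or the baseline rewards.

\begin{algorithm}[t]
\caption{Conservative version of an algorithm $A$}
\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} $A,\rho,\delta,T$
\STATE {\bfseries Initialize:} $\lambda=1/(2d_T)$, $\tau=3/\lambda$, $k=8\tau/\rho$, $M=\lambda I$ and $W=\sqrt\lambda Z$, where $Z$ is drawn from $\NN(0,I_d)$ conditioned on $\|Z\|^2\le2d$
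\FOR{$t=1,\ldots,T$}
\STATE Let $x=x_t\in\AA_t$ be the action proposed by $A$
\IF{$x^\top M^{-1}x>\tau$}
\STATE \emph{Deposit:} play $x$, observe $y_t$, and set $M\leftarrow M+xx^\top$, $W\leftarrow W+y_tx$
\ELSE
\STATE Play $x$ or $b_t$, as chosen by the gate, and show $y_t$ to the gate only
\ENDIF
\STATE Draw $\widetilde y_t\sim\NN(x^\top M^{-1}W,\ k-x^\top M^{-1}x)$ and report it to $A$ as the reward of $x$
\STATE \emph{Withdraw:} set $M\leftarrow M-xx^\top/k$, $W\leftarrow W-\widetilde y_tx/k$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Construction of Simulated Rewards}

A withdrawal splits a Gaussian statistic into two independent parts, as in data fission and thinning~\cite{fission,thin}. The deposit rule resembles the query rules of selective sampling~\cite{cgo}. Together they let a small fraction of the rounds supply feedback for all of them.

\begin{proposition}
\label{prop:res}
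For every $t$, Algorithm~\ref{alg} makes at most $\rho t/4$ deposits in the first $t$ rounds. For every $\theta\in\Theta$, its proposals satisfy
\[
\E_\theta\sum_{t\le T}g_t(\theta,x_t)\le7\,\E^{(k)}_\theta R_T(A)+2 .
\]
\end{proposition}

\begin{proof}
Just after a deposit, $x^\top M^{-1}x<1$. So $x^\top M^{-1}x\le\tau<k$ at every withdrawal, and $M$ stays positive definite. A deposit multiplies $\det M$ by more than $1+\tau$, and a withdrawal multiplies it by at least $1-\tau/k=1-\rho/8$. Moreover, $M$ is dominated by $\lambda I$ plus the deposited matrices. After $t$ rounds with $N$ deposits, we therefore have
\[
(1+\tau)^N(1-\rho/8)^t\le\det(M/\lambda)\le(1+1/\lambda)^N .
\]
Since $1+\tau\ge2(1+1/\lambda)$ and $1-\rho/8\ge2^{-\rho/4}$, this gives $N\le\rho t/4$.

For the second claim, consider an \emph{ideal} run in which $Z\sim\NN(\sqrt\lambda\theta,I)$. The matrix $M$ is determined by the history of $A$, that is, by its random seed and the rewards reported so far. We show by induction that $W\sim\NN(M\theta,M)$ given this history. This is true initially, and a deposit preserves it. At a withdrawal, $(W,\widetilde y_t)$ is conditionally Gaussian, with $\widetilde y_t\sim\NN(\ip{\theta}{x},k)$ and $\operatorname{Cov}(W,\widetilde y_t)=x$. Hence $W-\widetilde y_tx/k$ is conditionally independent of $\widetilde y_t$. Its mean is $(M-xx^\top/k)\theta$ and its covariance is $M-xx^\top/k$, which completes the induction. In the ideal run, $A$ thus faces exactly the bandit with parameter $\theta$ and noise variance $k$.

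The real run differs only in the law of $Z$. The conditioning event has probability at least $1/2$, so the ratio of the real density to the ideal one is at most $2\exp(-\sqrt\lambda\ip{Z}{\theta}+\lambda/2)$. This is at most $2e^{5/4}<7$ unless $-\ip{Z}{\theta}>\sqrt{2d_T}$. In the real run, the latter event is impossible if $d_T=d$, and has probability at most $2/T$ if $d_T=\log T$. It contributes at most $2$ to the expectation.
\end{proof}

\subsection{Regret Analysis}

The gate faces a two-armed bandit in which the two arms need different guarantees. Trade-offs of this kind were studied in~\cite{evendar,pareto}. We prove the version that we need in Appendix~\ref{app:gate}.

\begin{lemma}
\label{lem:gate}
Let $r_s^0,r_s^1\in[0,1]$, $s\le T$, be fixed unknown numbers. In step $s$, a rule chooses $I_s\in\{0,1\}$ and observes $r_s^{I_s}$ plus independent $\NN(0,1)$ noise. There is a rule, depending only on $\rho$, $\delta$ and $T$, such that
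\begin{enumerate}
\item with probability at least $1-\delta$, $\ \sum_{s\le t}(r_s^0-r_s^{I_s})\le\rho t/2$ for all $t\le T$;
\item for every $t\le T$, $\ \E\sum_{s\le t}(r_s^1-r_s^{I_s})\le CL^3/\rho$.
\end{enumerate}
\end{lemma}

We use this rule as the gate, with the baseline as arm $0$ and the proposal as arm $1$. Its clock advances only in rounds without a deposit.

\begin{theorem}
\label{thm:red}
For every problem and every algorithm $A$, Algorithm~\ref{alg} is safe. With $k=48d_T/\rho$, its regret satisfies
\[
\E_\theta R_T\le7\,\E_\theta^{(k)}R_T(A)+CL^3/\rho\qquad\text{for every }\theta\in\Theta .
\]
In particular, $\RR_\alpha\le7\,\RR^{(k)}+CL^3/\rho$.
\end{theorem}

\begin{proof}
The gate has no influence on $A$ or on the reservoir. We may therefore condition on their entire run, after which the gate faces fixed means and independent noise, as in Lemma~\ref{lem:gate}. By round $t$, the deposits lose at most $\rho t/4$ relative to the baseline. With probability at least $1-\delta$, the other rounds lose at most $\rho t/2$, simultaneously for all $t$. The total is less than $\alpha r_lt$, which gives~\eqref{eq:safe}. The regret equals $\sum_tg_t(\theta,x_t)$ plus the loss of the gate relative to arm $1$. Proposition~\ref{prop:res} and Lemma~\ref{lem:gate} bound these two terms.
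\end{proof}

\section{Convex Parameter Sets}
\label{sec:convex}

Theorem~\ref{thm:red} leaves a question that does not involve safety: how fast can the minimax regret of a given sequence grow with the noise variance? With a tie point, a rescaling answers it.

\begin{proposition}
\label{prop:tie}
If $\Theta$ is convex and contains a tie point $\theta^\circ$, then $\RR^{(k)}\le\sqrt k\,\RR$ for all $k\ge1$.
\end{proposition}

\begin{proof}
Given an observation $y_t$ of variance $k$, pass $k^{-1/2}y_t+(1-k^{-1/2})\ip{\theta^\circ}{a_t}$ to an algorithm designed for unit variance. That algorithm faces the parameter $\theta'=\theta^\circ+(\theta-\theta^\circ)/\sqrt k\in\Theta$ with unit noise, and $g_t(\theta,a)=\sqrt k\,g_t(\theta',a)$ for all $t$ and $a\in\AA_t$.
\end{proof}

Without a tie point, shrinking the parameter changes the optimal actions, and this argument fails. Convexity alone still gives a bound.

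\begin{theorem}
\label{thm:noise}
If $\Theta$ is convex, then $\RR^{(k)}\le Ckd^2(\log T)^7(\RR+1)$ for all $k\ge1$.
\end{theorem}

The proof is in Appendix~\ref{app:noise}. Its idea is that a small value of $\RR$ forces the convex function $\sum_th_t$ to be smooth at the scale that a minimax algorithm can resolve. A noisier agent then pays only for the square of its estimation error, measured at that scale. One factor of $d$ comes from this error. The other comes from collecting, in every direction, about a $1/d$ fraction of the observations that the minimax algorithm might collect.

Substituting these two results into Theorem~\ref{thm:red} gives our upper bounds.

\begin{theorem}
\label{thm:main}
For every problem in which $\Theta$ is convex,
\[
\RR_\alpha\le C\,\frac{d^2L^8}{\alpha r_l}\,(\RR+1).
\]
If $\Theta$ also contains a tie point, then
\[
\RR_\alpha\le49\sqrt{\frac{\min\{d,\log T\}}{\alpha r_l}}\;\RR+\frac{CL^3}{\alpha r_l}.
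\]
\end{theorem}

\paragraph{Remark 3.} By Theorems~\ref{thm:code} and~\ref{thm:plane}, both factors are optimal in $d$ and $\alpha$ up to logarithms. In the second bound, the factor is optimal up to a constant when $d\ge2$ and $r_l=1/2$ are fixed. The examples exist for every large $T$ and have $\RR_\alpha$ of order $\sqrt T$, so allowing an additive term of order $o(\sqrt T)$ would not reduce either factor. We do not claim that the powers of $L$ or of $r_l$ are optimal.

\section{Conclusion}

We measured the cost of the conservative constraint against the best regret achievable on the same contexts. Although a safe algorithm needs the baseline in only finitely many rounds, the information that it misses can multiply its regret over the whole horizon. Up to logarithms, the factor is $d^2/\alpha$ for convex parameter sets and $1/\sqrt\alpha$ when they contain a tie point, and it can be exponential otherwise.

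The lower bounds apply to the sub-Gaussian model of~\cite{kaz}, since Gaussian noise is a special case. The upper bounds assume Gaussian noise of known variance and contexts that do not react to the agent. Algorithm~\ref{alg} adds little computation to $A$, but Theorem~\ref{thm:noise} is an existence result and uses the sequence in advance. We leave open whether an efficient online algorithm attains the factor $d^2/\alpha$.

\appendix

\section{Proof of Lemma~\ref{lem:gate}}
\label{app:gate}

\paragraph{Bounded observations.} Suppose first that the observations $z_s$ lie in $[0,1]$ and that arm $i$ has mean $\bar z^i_s$. Fix $\mu_0,\mu_1\in(0,1/4]$, and define $\eta$ by $1/\eta=56(1/\mu_0+1/\mu_1)$. Play arm $i$ with probability $\pi^i_s$, where $\pi^i_1=\mu_i/(\mu_0+\mu_1)$ and
\[
\pi^i_{s+1}=\pi^i_s+\eta\Big[z_s\big(\1\{I_s=i\}-\pi^i_s\big)+\mu_i(1-\pi^i_s)-\mu_{1-i}\pi^i_s\Big].
\]
This is the reward-inaction update of~\cite{sn} with an added drift. It preserves $\pi^0_s+\pi^1_s=1$.

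Fix $i$ and $s$, and write $\pi=\pi_s^i$, $w=(1-\pi)/\pi$, $\mu=\mu_i$, $\nu=\mu_{1-i}$ and $\kappa=\mu/56\ge\eta$. Then $\pi^i_{s+1}=\pi(1+\eta X)$, where
\[
X=z_s(\1\{I_s=i\}-\pi)/\pi+\mu w-\nu\ \ge\ \mu w-2 .
\]
In particular, both probabilities stay positive. Let $\Delta_s=\bar z^i_s-\bar z_s^{I_s}$ and $Y_s=\Delta_s-\eta^{-1}\log(1+\eta X)$. We claim that, conditionally on the past, $\E e^{\kappa Y_s}\le e^{2\kappa\nu}$.

If $\mu w\ge4$, then $X\ge2$, so $Y_s\le0$ and the claim holds. Otherwise,
\[
\E X=\E\Delta_s+\mu w-\nu,\qquad \E\Delta_s^2\le w,\qquad \E X^2\le3(w+\mu^2w^2+\nu^2)\le6w+3\nu^2 .
\]
For $x\ge-1/2$, we have $\log(1+x)\ge x-x^2$ and $|\log(1+x)|\le2|x|$. Hence $\E Y_s\le\nu-\mu w+\kappa(6w+3\nu^2)$, $\E Y_s^2\le50w+24\nu^2$, and $Y_s\le5$. Since $e^x\le1+x+x^2$ for $x\le1$,
\[
\E e^{\kappa Y_s}\le1+\kappa\big[\nu-\mu w+\kappa(56w+27\nu^2)\big]\le1+2\kappa\nu,
\]
which proves the claim.

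The terms $\eta^{-1}\log(1+\eta X)$ telescope to at most $\eta^{-1}\log(1+\nu/\mu)\le\frac{56}{\mu}(1+\log(1+\nu/\mu))$. Suppose that $\mu_0,\mu_1\ge1/T$, so that this is at most $112L/\mu$. By Ville's inequality for nonnegative supermartingales, with probability at least $1-\delta/T$,
\begin{equation}
\label{eq:two}
\sum_{s\le t}\big(\bar z^i_s-\bar z_s^{I_s}\big)\le2\mu_{1-i}\,t+168L/\mu_i\qquad\text{for all }t.
\end{equation}
By Jensen's inequality, the same bound holds in expectation for each $t$.

\paragraph{Gaussian observations.} Let $q=\sqrt{2\log T}$ and $S=1+2q$. Clip each observation to $[-q,1+q]$ and map this interval affinely onto $[0,1]$. Clipping changes a mean by at most $e^{-q^2/2}=1/T$. So a loss over at most $T$ steps, in the original units, is at most $2$ plus $S$ times the left side of~\eqref{eq:two}.

Let $C_1=16\cdot168$ and $n_0=\lceil4C_1SL/\rho\rceil$. The gate chooses arm $0$ in the first $n_0$ steps. It restarts the above procedure on each block $(n,2n]$, for $n=n_0,2n_0,4n_0,\ldots$ with $n<T$, using
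\[
\mu_1=\frac{\rho}{32S},\qquad\mu_0=\frac{C_1SL}{\rho n}.
\]
Both lie in $[1/T,1/4]$, because $n_0\le n<T$.

Apply~\eqref{eq:two} with $i=0$ and take a union bound over the blocks. With probability at least $1-\delta$, every initial part of every block $(n,2n]$ loses at most $\rho n/16+\rho n/16+2\le\rho n/4$ relative to arm $0$. For $t\in(n,2n]$, the total loss is at most $\frac\rho4(n+n/2+\cdots)\le\rho t/2$, which proves Part 1. By~\eqref{eq:two} with $i=1$, every initial part of a block loses at most $CS^2L/\rho$ in expectation relative to arm $1$. There are at most $\log_2T$ blocks, and the first $n_0$ steps lose at most $n_0$. This proves Part 2.\qed

\section{Proof of Theorem~\ref{thm:noise}}
\label{app:noise}

We may assume that $kd^2\le T$, since regret never exceeds $T$. Write $\ell=\log T$ and $\Gamma=8(\RR+1)$.

We pass to Bayesian regret, as in~\cite{bdkp}. By Pinsker's inequality, the functions $\theta\mapsto\E_\theta^{(k)}R_T$ are Lipschitz uniformly over algorithms, so the supremum over $\Theta$ is approximated by that over a finite net. On a finite set, the regret vectors of randomized algorithms form a convex set, and the minimax theorem applies. It thus suffices to fix a finitely supported prior on $\Theta$ and to construct an agent whose Bayesian regret at variance $k$ obeys the bound. Below, $\E$ averages over this prior and the run of this agent.

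Let $A$ be an algorithm whose expected regret at \emph{unit} variance is at most $\RR+1$ on all of $\Theta$. We write $\P'_u$ and $\E'_u$ for a hypothetical run of $A$ with parameter $u$ and unit variance, and $a'_t$ for its actions. The agent uses this run only in its calculations. Quantities from the agent's own run are held fixed under $\P'_u$.

\subsection{The Agent}

The agent works in epochs, as in the rarely switching algorithm of~\cite{aps}. Let $\FF_j$ be the data collected before epoch $j$, let $m_j=\E[\theta\mid\FF_j]\in\Theta$, and let $U_j=I+\sum a_ta_t^\top$, where the sum is over the rounds before epoch $j$. Let $j(t)$ be the epoch of round $t$, and put $\omega_t(a)=\|a\|^2_{U_{j(t)}^{-1}}\le1$. An epoch ends as soon as the sum of $\omega_t(a_t)$ over its rounds reaches $1$.

A completed epoch at least doubles $\det U_j$, so there are at most $1+d\log_2(1+T)$ epochs. Let $J$ be the smallest power of two that is at least this number. We add empty epochs at the end so that there are exactly $J$. We let $\FF_{J+1}$ also reveal $\theta$, so that $m_{J+1}=\theta$. Note that $\sum_t\omega_t(a_t)\le2J$.

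Let $\beta_0$ be the right side of~\eqref{eq:conf} for $t=T$ and $\delta'=T^{-2}$. Define
\[
\beta=2\beta_0+4,\qquad\epsilon=(48J\ell)^{-1/2},\qquad K=2\beta/\epsilon .
\]
Up to absolute constants, $J$, $\beta^2$ and $K^2$ equal $d\ell$, $kd\ell$ and $kd^2\ell^3$. In particular, $J\le CK$ and $\log K\le C\ell$. The sets
\[
\CC_j=\{u\in\Theta:\|u-m_i\|_{U_i}\le\beta\text{ for all }i\le j\}
\]
are convex and decreasing in $j$, and $\CC_j$ has diameter at most $K\epsilon$ in the norm of $U_j$. Finally, define
\[
F_t=\Big\{\sum_{s<t}\omega_s(a'_s)\le6J\Big\},\qquad
c_t(u)=\E'_u\big[g_t(m_{j(t)},a'_t)\1_{F_t}\big],\qquad
\gamma_t=1+\max_{s\le t}\sup_{u\in\CC_{j(s)}}\sum_{r\le s}c_r(u),
\]
with $\sup\emptyset=0$. The agent plays
\begin{equation}
\label{eq:rule}
a_t\in\arg\max_{a\in\AA_t}\Big\{\ip{m_{j(t)}}{a}+\frac{\gamma_t}{d}\,\omega_t(a)\Big\}.
\end{equation}
Quadratic bonuses appear in~\cite{jun,ohlee}. Here their weight is set by what $A$ might have spent on exploration. The length of epoch $j$ and all of its actions are $\FF_j$-measurable.

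\subsection{Movement of the Posterior Mean}

\begin{lemma}
\label{lem:move}
Let $\EE$ be the event that $m_l\in\CC_j$ for all $j\le J$ and $j\le l\le J+1$. Then $\P(\EE^c)\le1/T$. Moreover, $Q:=\E\sum_{j\le J}\|m_{j+1}-m_j\|_{U_j}^2\le C\beta^2$.
\end{lemma}

\begin{proof}
Let $G$ be the event~\eqref{eq:conf} with $\delta'=T^{-2}$. By Doob's inequality, with probability at least $1-1/T$, we have $\P(G^c\mid\FF_l)\le1/T$ for all $l$. In that case $m_l$ is within Euclidean distance $2/T$ of $\E[\theta\mid\FF_l,G]$. For $i\le l$, the latter point is within $U_i$-distance $\beta_0$ of the ridge estimate at the start of epoch $i$. As $U_i\preceq(1+T)I$, both $m_l$ and $m_i$ are within $U_i$-distance $\beta_0+2$ of that estimate. Hence $\EE$ holds.

Martingale increments are orthogonal, so
\[
\E\|m_{j+1}-m_j\|^2_{U_j}=\E\|\theta-m_j\|^2_{U_j}-\E\|\theta-m_{j+1}\|^2_{U_j}.
\]
Summing over $j$ gives
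\[
Q=\E\|\theta-m_1\|^2+\E\sum_{j<J}\ \sum_{t:\,j(t)=j}\ip{\theta-m_{j+1}}{a_t}^2\le1+\E\sum_t\ip{\theta-\widehat\theta_{t-1}}{a_t}^2,
\]
because $m_{j+1}$ minimizes the squared error given $\FF_{j+1}$. For $Z_t=\|\widehat\theta_t-\theta\|^2_{V_t}$, the Sherman--Morrison formula gives
\[
\E[Z_t-Z_{t-1}]=\E\bigg[k\|a_t\|^2_{V_t^{-1}}-\frac{\ip{\theta-\widehat\theta_{t-1}}{a_t}^2}{1+\|a_t\|^2_{V_{t-1}^{-1}}}\bigg].
\]
Since $Z_0\le1$ and $\sum_t\|a_t\|^2_{V_t^{-1}}\le\log\det V_T$, we obtain $Q\le3+2kd\log(1+T)$.
\end{proof}

\subsection{Smoothness Implied by Small Regret}

We first show that
\begin{equation}
\label{eq:half}
\P'_u(F_t)\ge1/2\qquad\text{for all }u\in\CC_{j(t)}.
\end{equation}
By~\eqref{eq:rule}, every $a\in\AA_s$ satisfies $\omega_s(a)\le\omega_s(a_s)+(d/\gamma_s)\,g_s(m_{j(s)},a)$. Also, $\gamma_s\ge1+\sum_{r\le s}c_r(u)$ for $s\le t$. Therefore
\[
\E'_u\sum_{s<t}\omega_s(a'_s)\1_{F_s}\le2J+d\sum_{s<t}\frac{c_s(u)}{\gamma_s}\le2J+d\log(1+T)\le3J .
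\]
The random sum on the left exceeds $6J$ on $F_t^c$, so Markov's inequality gives~\eqref{eq:half}.

For a set of epochs $B\subseteq\{1,\ldots,j\}$, and for $u\in\CC_j$ and $v\in\Theta$, define
\[
H_B(v)=\sum_{t:\,j(t)\in B}h_t(v),\qquad X_B(u)=\sum_{t:\,j(t)\in B}\E'_u[a'_t\mid F_t],\qquad D_B(v,u)=H_B(v)-\ip{v}{X_B(u)}.
\]
Thus $D_B(v,u)$ is the regret, at $v$, of imitating what $A$ does at $u$. It is nonnegative and additive in $B$. The next lemma says that $X_B$ is an inexact gradient oracle for $H_B$, in the sense of~\cite{dgn}.

\begin{lemma}
\label{lem:smooth}
Let $B\subseteq\{1,\ldots,j\}$, $u,v\in\CC_j$ and $n=\|u-v\|_{U_j}/\epsilon$. Then $D_B(v,u)\le\Gamma$ if $n\le1$, and $D_B(v,u)\le\Gamma(1+n)^2$ in general.
\end{lemma}

\begin{proof}
Suppose that $n\le1$, and let $j(t)\le j$. Put $\Delta_s=\ip{u-v}{a'_s}$. On $F_t$, the Cauchy--Schwarz inequality gives $\sum_{s<t}\Delta_s^2\le6J\epsilon^2=1/(8\ell)$. Under $\P'_u$, the log-likelihood ratio of $u$ against $v$ for the first $t-1$ rounds is $\sum_{s<t}(\xi_s\Delta_s+\Delta_s^2/2)$. By the Gaussian martingale tail bound, the probability that $F_t$ holds and $\sum_{s<t}\xi_s\Delta_s>1/2$ is at most $e^{-\ell}=1/T$. On the rest of $F_t$, the likelihood ratio is at most $e$. Together with~\eqref{eq:half}, this gives
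\[
\E'_u[g_t(v,a'_t)\mid F_t]\le2e\,\E'_vg_t(v,a'_t)+2/T .
\]
Summing over $t$ gives $D_B(v,u)\le2e(\RR+1)+2\le\Gamma$.

For general $n$, let $N=\lfloor1+n\rfloor$, $u_i=u+\frac iN(v-u)$ and $\psi_i=D_B(u_i,u)$. Then $\psi_0\ge0$, $\psi_1\le\Gamma$, and
\[
\psi_{i+1}-2\psi_i+\psi_{i-1}=D_B(u_{i+1},u_i)-2D_B(u_i,u_i)+D_B(u_{i-1},u_i)\le2\Gamma .
\]
Hence $\psi_N\le N\Gamma+N(N-1)\Gamma=N^2\Gamma$.
\end{proof}

Applying Lemma~\ref{lem:smooth} to each epoch separately would bound $\gamma_T$ with an extra factor of $J$, and would lead to $d^3$ in place of $d^2$. The following approximate triangle inequality lets us merge the epochs first.

\begin{lemma}
\label{lem:tri}
Let $B\subseteq\{1,\ldots,j\}$, $u,v,v'\in\CC_j$, $n=\|v-v'\|_{U_j}/\epsilon$ and $\eta\in(0,1]$. Then
\[
D_B(v,u)\le(1+\eta)D_B(v',u)+\frac{C\Gamma}{\eta}\big(K+n^2\log K\big).
\]
\end{lemma}

\begin{proof}
We drop the subscript $B$. Let $o_i=(1+\eta)^i/K$, and let $N$ be the first index with $o_N\ge K$, so that $1\le N\le C\eta^{-1}\log K$. Put
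\[
s_i=\frac{o_i}{1+o_i},\qquad v_i=u+s_i(v-u),\qquad v'_i=u+s_i(v'-u).
\]
These points lie in $\CC_j$. Let $Y_0=X(u)$, and let $Y_i=X(v'_i)$ for $i\ge1$. We have $\ip{z}{Y_i}\le H(z)$ for all $z$ and $i$. By Lemma~\ref{lem:smooth}, it follows that
\[
\ip{v_i}{Y_{i+1}-Y_i}\le\Gamma(1+s_in)^2,\qquad\ip{v'_{i+1}}{Y_{i+1}-Y_i}\ge-\Gamma ,
\]
where for $i=0$ the first inequality uses $\|v_0-u\|_{U_j}\le\epsilon$. The choice of $o_i$ gives the identity
\[
\frac{v_i}{s_i}-(1+\eta)\frac{v'_{i+1}}{s_{i+1}}=v-(1+\eta)v'.
\]
Hence $\ip{v-(1+\eta)v'}{Y_{i+1}-Y_i}\le\Gamma(4/s_i+2n^2)$. Since $\sum_{i<N}1/s_i\le N+2K/\eta$, summing over $i<N$ yields
\[
\ip{v}{Y_N-Y_0}\le(1+\eta)\ip{v'}{Y_N-Y_0}+\frac{C\Gamma}\eta(K+n^2\log K).
\]
On the right, $\ip{v'}{Y_N-Y_0}\le D(v',u)$. The left side equals $D(v,u)-D(v,v'_N)$. Finally, $\|v'_N-v'\|_{U_j}\le\epsilon$, so $D(v,v'_N)\le\Gamma(2+n)^2$ by Lemma~\ref{lem:smooth}.
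\end{proof}

\begin{lemma}
\label{lem:gamma}
$\E[\gamma_T\1_\EE]\le C\Gamma K^2\ell^3$.
\end{lemma}

\begin{proof}
Assume $\EE$, and fix $j\le J$ and $u\in\CC_j$. The sum of $c_r(u)$ over the rounds of the first $j$ epochs is at most $\sum_{i\le j}D_{\{i\}}(m_i,u)$. We bound this by a dyadic decomposition, as in the Rademacher--Menshov inequality.

For $q=0,\ldots,\log_2J$, split $\{1,\ldots,j\}$ into consecutive blocks of length $2^q$, of which the last may be shorter. Let $\Sigma_q$ be the sum of $D_B(m_{\max B},u)$ over these blocks. The sum to be bounded is $\Sigma_0$, and $\Sigma_{\log_2J}\le\Gamma(1+K)^2$ by Lemma~\ref{lem:smooth}.

Let $B$ be a block of level $q$, and let $B'$ be the block of level $q+1$ that contains it. The points $u$, $v=m_{\max B}$ and $v'=m_{\max B'}$ lie in $\CC_{\max B}$, so Lemma~\ref{lem:tri} applies with index $\max B$. The distance between $v$ and $v'$ is zero if $\max B=\max B'$. At most one of the other blocks has a shortened parent $B'$, and for it $n\le K$. The remaining squared distances are distinct terms of
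\[
Q_q=\sum_{1\le i<J/2^q}\|m_{(i+1)2^q}-m_{i2^q}\|^2_{U_{i2^q}} .
\]
Summing over the at most $J\le CK$ blocks, and using the additivity of $D_B$, gives
\[
\Sigma_q\le(1+\eta)\Sigma_{q+1}+\frac{C\Gamma\ell}{\eta}\big(K^2+Q_q/\epsilon^2\big).
\]
Take $\eta=1/\log_2J$ and iterate. The resulting bound depends on neither $j$ nor $u$, so
\[
\gamma_T\le C\Gamma\ell^2\sum_{q<\log_2J}\big(K^2+Q_q/\epsilon^2\big)\qquad\text{on }\EE .
\]
Martingale increments are orthogonal and the matrices $U_j$ increase, so $\E Q_q\le Q$. By Lemma~\ref{lem:move}, $Q/\epsilon^2\le CK^2$, and the claim follows.
\end{proof}

\subsection{Bounding the Regret}

Since the rounds and actions of epoch $j$ are $\FF_j$-measurable,
\begin{equation}
\label{eq:split}
\E R_T=\E\sum_tg_t(m_{j(t)},a_t)+\E\sum_{j\le J}\big[H_{\{j\}}(\theta)-H_{\{j\}}(m_j)\big].
\end{equation}

For the first term, compare $a_t$ with a greedy action in~\eqref{eq:rule}. This gives $g_t(m_{j(t)},a_t)\le\gamma_t\omega_t(a_t)/d$. By Lemmas~\ref{lem:move} and~\ref{lem:gamma}, the first term is at most
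\[
1+\frac{2J}{d}\,\E[\gamma_T\1_\EE]\le C\Gamma K^2\ell^4 .
\]

For the second term, write $[j]=\{1,\ldots,j\}$. Since $\theta=m_{J+1}$, the sum telescopes to $\sum_{j\le J}[H_{[j]}(m_{j+1})-H_{[j]}(m_j)]$. Let $X_j=X_{[j]}(m_j)$ if $m_j\in\CC_j$. Otherwise, let $X_j$ be the sum of the baseline actions of the first $j$ epochs. In both cases, $X_j$ is $\FF_j$-measurable and $H_{[j]}(m_j)\ge\ip{m_j}{X_j}$. Hence
\[
H_{[j]}(m_{j+1})-H_{[j]}(m_j)\le\big[H_{[j]}(m_{j+1})-\ip{m_{j+1}}{X_j}\big]+\ip{m_{j+1}-m_j}{X_j}.
\]
The last term has mean zero. The bracket is always at most $T$. On $\EE$, it equals $D_{[j]}(m_{j+1},m_j)$, which is at most $2\Gamma(1+\|m_{j+1}-m_j\|^2_{U_j}/\epsilon^2)$ by Lemma~\ref{lem:smooth}. The second term of~\eqref{eq:split} is therefore at most $J+2\Gamma(J+Q/\epsilon^2)\le C\Gamma K^2$.

Altogether, $\E R_T\le C\Gamma K^2\ell^4\le Ckd^2\ell^7(\RR+1)$.\qed

\end{document}
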